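\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rot}{\mathcal{M}}
\newcommand{\ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Power-Law Equilibration of the Matrix Replicator Dynamics in MIMO Multiple Access Channels\\with Low-Rank Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parallel multiple access channels, the replicator dynamics reach equilibrium exponentially fast for almost all channel gains. We determine how far this extends to the continuous-time matrix replicator dynamics (matrix exponential learning) in static MIMO channels with $K\geq2$ users, $M\geq2$ antennas per user and $N\geq M$ receive antennas. For almost every channel, the orbit that starts from uniform power converges exponentially if and only if every user's equilibrium covariance has full rank. This condition fails almost surely when $K(M^2-1)\geq N^2$, and in particular when $M=N$.

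For almost every channel where it fails, the distance to equilibrium is asymptotic to a positive multiple of $t^{-1-\mu}$, where $\mu\geq0$ is an eigenvalue of an explicit operator. If the uniform start is replaced by almost any initial condition, then $\mu$ is the least eigenvalue, which vanishes when $2K(M-1)\geq N^2$. For i.i.d. Rayleigh channels, equal powers and the uniform start, the exponent $1+\mu$ converges in probability as $K\to\infty$ to an explicit constant, equal to $9/7$ for $M=N=2$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{distributed} power allocation policy is useful only if it settles before the channel changes, so its speed of convergence is a central part of its analysis. For parallel multiple access channels (PMACs), Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML12} showed that the replicator dynamics almost surely bring the users within $\eps$ of equilibrium in time $O(\log(1/\eps))$. They closed by proposing a matrix-valued version of these dynamics for multiple-input multiple-output (MIMO) channels. It is then natural to ask \emph{a}) for which MIMO channels the logarithmic bound survives; \emph{b}) what the true rate is when it does not; and \emph{c}) whether the answer depends on the number of users or on the way they initialize.

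The matrix dynamics were developed in \cite{MBM12} under the name of matrix exponential learning, and they are a continuous-time form of the matrix exponentiated gradient method \cite{TRW05}. The abstract of \cite{MBM12} announces exponentially fast convergence in static channels. The subsequent analysis of \cite{MM15}, which also allows for noise and discrete updates, guarantees a sum-rate gap whose leading term is inversely proportional to the elapsed learning time.

The main difference from the parallel case is that a covariance matrix has eigenvectors as well as eigenvalues. Their motions were separated in \cite{MM15,LMB23}, and the work closest to ours is that of Su, Vlatakis-Gkaragkounis and Xiong \cite{SVX26}, who showed that the eigenvectors can be the bottleneck. They construct one quantum zero-sum game with a unique, strictly complementary equilibrium in which optimistic matrix multiplicative weights converge at rate $\Theta(1/t)$. The reason is that a bounded off-diagonal score tilts the leading eigenvector of a linearly growing matrix by an angle of order $1/t$. The same mechanism is at work here. However, a single example does not tell us whether slow convergence is typical, nor what happens when the tilt feeds back into the score, as it does in a multiple access channel.

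We show that this feedback changes the exponent but does not restore an exponential rate. Throughout, channels are static and there are $K\geq2$ users with $M$ antennas each and $N$ receive antennas, $2\leq M\leq N$. For almost every channel, each orbit converges either exponentially or as $t^{-1-\mu}$, where $\mu$ is an eigenvalue of an operator that compares the curvature of the sum rate with the users' eigengaps (Theorem~\ref{thm:dichotomy}). Our main result is that, \emph{for almost every channel, the orbit issued from uniform power converges exponentially if and only if all users transmit with full rank at equilibrium} (Theorem~\ref{thm:uniform}). Full rank is almost surely impossible when $M=N$, so the rate of \cite{MBML12} is lost under almost every perturbation of a PMAC to a MIMO channel, however small.

We then identify the exponent in two situations. When some user has low rank, almost every initial condition selects the least eigenvalue (Theorem~\ref{thm:generic}). If $2K(M-1)\geq N^2$, this gives the rate $1/t$, and the corresponding lower bound holds for every unitarily invariant regularizer (Proposition~\ref{prop:spectral}). From the uniform start, many equal-power users in i.i.d. Rayleigh channels do somewhat better: for $2\times2$ links the exponent tends to $9/7$ (Theorem~\ref{thm:rayleigh}).

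The uniform start is the delicate case. It is a single initial condition, and it does converge exponentially for generic parallel channels and for a generic single user. To handle it, we show that the flow stays bounded for all time under complex perturbations of the channel parameters. Exponential convergence on a set of positive measure then spreads to a whole connected family of channels, and we rule it out at one end of that family.

\paragraph*{Notational Conventions}
For Hermitian matrices, or tuples of them, $\langle X,X'\rangle=\sum_k\tr(X_kX_k')$ and $\|\cdot\|$ is the Frobenius norm. The traceless part of a square matrix $X$ is $X^\circ$, and $f\sim g$ means $f/g\to1$. ``Almost every'' refers to Lebesgue measure, so our statements hold almost surely under any channel law with a density. Derivatives of norms are upper right derivatives, and $C$ denotes positive constants that may change from line to line.

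\section{System Model}

User $k\in\{1,\dots,K\}$ reaches the receiver through a fixed matrix $H_k\in\C^{N\times M}$ and chooses a covariance $Q_k\succeq0$ with $\tr Q_k=P_k$. We always assume
\begin{equation}
K\geq2,\qquad 2\leq M\leq N,
\end{equation}
and the powers $P_k>0$ are arbitrary but fixed. With white noise of unit variance, the received covariance is
\[
W(Q)=I+\sum\nolimits_kH_kQ_kH_k^\dagger .
\]
Under single-user decoding, the payoff of user $k$ is $\log\det W-\log\det(W-H_kQ_kH_k^\dagger)$. This game has the convex potential $\Phi(Q)=-\log\det W(Q)$. Its Nash equilibria are the minimizers of $\Phi$, and $-\min\Phi$ is the sum capacity \cite{YRBC04,MM15}.

The marginal utility of user $k$ is the matrix $V_k(Q)=H_k^\dagger W(Q)^{-1}H_k$, and the \emph{matrix replicator dynamics} \cite{MBM12,MM15} are
\begin{equation}
\label{eq:MRD}
\dot Y_k=V_k(Q),\qquad Q_k=P_k\frac{\exp Y_k}{\tr\exp Y_k},
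\end{equation}
with Hermitian score matrices $Y_k$. The $V_k$ are bounded, so solutions exist for all real $t$. We call the solution with $Y(0)=0$ the \emph{uniform orbit}, since it starts at $Q_k=(P_k/M)I$.

When the $H_k$ and the $Y_k(0)$ are diagonal, the diagonal entries $p_{k\alpha}$ of $Q_k$ and $v_{k\alpha}$ of $V_k$ satisfy $\dot p_{k\alpha}=p_{k\alpha}(v_{k\alpha}-P_k^{-1}\sum_\beta p_{k\beta}v_{k\beta})$. These are the dynamics of \cite{MBML12} with unit bandwidths.

\section{Equilibrium Analysis}

\subsection{Regular Channels}

Since $\log\det$ is strictly concave, all equilibria have the same received covariance $W^*$. We set
\[
\Pi=(W^*)^{-1},\qquad G_k=\Pi^{1/2}H_k,\qquad V_k^*=G_k^\dagger G_k,
\]
and we write $\lambda_k$ for the largest eigenvalue of $V_k^*$ and $E_k$ for its eigenspace. By the Karush--Kuhn--Tucker conditions, a profile $Q$ is an equilibrium if and only if each $Q_k$ is supported on the top eigenspace of $V_k(Q)$.

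\begin{definition}
The channel $H=(H_1,\dots,H_K)$ is \emph{regular} if it has an equilibrium $Q^*$ such that:
\begin{itemize}
\item[(R1)] $\ran Q_k^*=E_k$ for all $k$;
\item[(R2)] the map $X\mapsto\sum_kG_kX_kG_k^\dagger$ is injective on tuples of traceless Hermitian matrices $X_k$ supported on $E_k$.
\end{itemize}
The equilibrium is then unique by (R2). We put $r_k=\rank Q_k^*$, and we say that $Q^*$ has \emph{full rank} if $r_k=M$ for all $k$ and \emph{low rank} otherwise.
\end{definition}

\begin{proposition}
\label{prop:regular}
Almost every channel is regular. A regular channel satisfies $\sum_k(r_k^2-1)\leq N^2-1$, so its equilibrium has low rank whenever $K(M^2-1)\geq N^2$.
\end{proposition}

This is the counterpart in our model of generic nondegeneracy in semidefinite programming \cite{AHO97}, and rank bounds of this type for multiple access channels appear in \cite{RYC04}. We give a proof in Appendix~\ref{apx:regular} because the parametrization used there is needed later.

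\subsection{The Rotation Operator}

For a regular channel, split $\C^M=E_k\oplus E_k^\perp$ and write
\[
Q_k^*=\diag(q_k,0),\qquad V_k^*=\diag(\lambda_kI,\ \lambda_kI-\Gamma_k),\qquad q_k\succ0,\quad\Gamma_k\succ0 .
\]
The eigengap $\Gamma_k$ plays the role of the deviation costs of \cite{MBML12}. A user can move away from $Q_k^*$ without changing rank in two ways: by redistributing power inside $E_k$ along a traceless Hermitian $b_k$, or by tilting $E_k$ along a linear map $\xi_k\colon E_k\to E_k^\perp$. To first order, the resulting displacement is
\[
X_k(b,\xi)=\begin{pmatrix}b_k&q_k\xi_k^\dagger\\ \xi_kq_k&0\end{pmatrix}.
\]
We regard the tilts $\xi=(\xi_k)$ as a real vector space with inner product and norm
\begin{equation}
\label{eq:metric}
\langle\xi,\xi'\rangle=2\re\sum\nolimits_k\tr(\xi_k^\dagger\Gamma_k\xi_k'q_k),\qquad|\xi|^2=\langle\xi,\xi\rangle .
\end{equation}
This space is nontrivial exactly when $Q^*$ has low rank.

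\begin{definition}
The \emph{rotation operator} is the positive semidefinite operator $\rot$ on tilts, symmetric with respect to \eqref{eq:metric}, given by
\begin{equation}
\label{eq:rot}
\langle\xi,\rot\xi\rangle=\min_b\Big\|\sum\nolimits_kG_kX_k(b,\xi)G_k^\dagger\Big\|^2 .
\end{equation}
Its least eigenvalue is denoted by $\mu_{\min}$.
\end{definition}

\section{Learning Dynamics and the Speed of Convergence}

Besides the distance to $Q^*$ and the gap to sum capacity, we will follow the matrix Kullback--Leibler divergence
\[
D(t)=\sum\nolimits_k\tr Q_k^*\big(\log Q_k^*-\log Q_k(t)\big),
\]
whose diagonal version is the quantity bounded in \cite{MBML12}. Only finitely many power laws are possible for a given regular channel (see Appendix~\ref{apx:speed} for the proof):

\begin{theorem}
\label{thm:dichotomy}
In a regular channel, every orbit of \eqref{eq:MRD} satisfies exactly one of the following.
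\begin{itemize}
\item[(E)] $\|Q(t)-Q^*\|$, $D(t)$ and $\Phi(Q(t))-\Phi(Q^*)$ are $O(e^{-ct})$ for some $c>0$.
\item[(P)] There are an eigenvalue $\mu$ of $\rot$ and constants $c_1,c_2>0$ such that
\[
\|Q(t)-Q^*\|\sim\frac{c_1}{t^{1+\mu}},\qquad
D(t)\sim\frac{c_2}{t^{1+2\mu}},\qquad
\Phi(Q(t))-\Phi(Q^*)\sim\frac{(1+\mu)\,c_2}{t^{2+2\mu}} .
\]
\end{itemize}
If $Q^*$ has full rank, then (E) holds for every orbit.
\end{theorem}

\begin{remark}
The exponent has a simple reading. The eigengap of $Y_k$ grows like $t\Gamma_k$, so an off-diagonal score $y$ produces a tilt of about $\Gamma_k^{-1}y/t$. The force that removes $y$ is proportional to this tilt, which gives $\dot y\approx-\mu y/t$ along an eigendirection. Hence $y$ decays as $t^{-\mu}$ and the tilt as $t^{-1-\mu}$. For $\mu=0$, the three exponents are those of the zero-sum example in \cite{SVX26}.
\end{remark}

\subsection{Uniform Initial Power}

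Our main result decides between the two alternatives for the standard initialization (see Appendix~\ref{apx:uniform}):

\begin{theorem}
\label{thm:uniform}
For almost every channel, the uniform orbit satisfies (E) if $Q^*$ has full rank and (P) if $Q^*$ has low rank.
\end{theorem}

Together with Proposition~\ref{prop:regular}, this gives:

\begin{corollary}
\label{cor:time}
Let $K(M^2-1)\geq N^2$, as is the case whenever $M=N$. For almost every channel, there is an eigenvalue $\mu$ of $\rot$ such that the time after which the uniform orbit stays within $\eps$ of equilibrium is $\Theta(\eps^{-1/(1+\mu)})$ as $\eps\to0$.
\end{corollary}

\begin{remark}[Comparison with earlier rates]
Diagonal channels form a null set, so there is no conflict with \cite{MBML12}. On the other hand, in the setting of Corollary~\ref{cor:time}, the exponential rate announced in \cite{MBM12} fails almost surely if it is read as a statement about the distance, the divergence or the sum rate along \eqref{eq:MRD}. Our results are asymptotic and do not preclude rapid progress during the first few updates.
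\end{remark}

\begin{remark}
The hypothesis $K\geq2$ cannot be dropped. For a single user, the uniform orbit is diagonal in an eigenbasis of $H_1^\dagger H_1$, so it is an orbit of a parallel channel.
\end{remark}

\begin{remark}[Low power]
Suppose that the top singular value of each $H_k$ is simple, and replace $P_k$ by $sP_k$ with $s\to0$. Then $\Pi\to I$, so eventually $r_k=1$, $q_k=sP_k$, and the $\Gamma_k$ stay bounded below. Thus \eqref{eq:metric} is of order $s$ while \eqref{eq:rot} is $O(s^2)$, and every exponent allowed by (P) is $1+O(s)$.
\end{remark}

\subsection{Generic Initial Power}

If the initial scores are drawn from a density, the slowest mode is always present (Appendix~\ref{apx:speed}):

\begin{theorem}
\label{thm:generic}
In a regular channel with a low-rank equilibrium, (P) holds with $\mu=\mu_{\min}$ for almost every $Y(0)$. If $2K(M-1)\geq N^2$, then every regular channel has a low-rank equilibrium and $\mu_{\min}=0$.
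\end{theorem}

In this last regime, the lower bound of order $1/t$ owes nothing to the exponential map or to continuous time.

\begin{proposition}
\label{prop:spectral}
Let $2K(M-1)\geq N^2$. For almost every channel and every $Y(0)$ outside a hyperplane, there is $c>0$ with the following property. If $\Theta$ is Hermitian, $Y_k=Y_k(0)+H_k^\dagger\Theta H_k$, and each $Q_k$ commutes with $Y_k$, then $\|Q-Q^*\|\geq c/(1+\|\Theta\|)$.
\end{proposition}

\begin{IEEEproof}
For almost every channel, no $Q_k^*$ is a multiple of the identity (Appendix~\ref{apx:regular}). The tuples $X_k=[J_k,Q_k^*]$ with $J_k$ anti-Hermitian then form a space of dimension at least $2K(M-1)$. The matrix $\sum_kG_kX_kG_k^\dagger$ is traceless because $V_k^*$ commutes with $Q_k^*$, so it lies in a space of dimension $N^2-1$. Hence it vanishes for some such $X\neq0$, and
\[
|\langle Y(0),X\rangle|=|\langle Y,X\rangle|=\Big|\sum\nolimits_k\tr J_k[Q_k^*-Q_k,Y_k]\Big|\leq2\|J\|\,\|Y\|\,\|Q-Q^*\| .
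\]
The claim follows whenever $\langle Y(0),X\rangle\neq0$.
\end{IEEEproof}

Proposition~\ref{prop:spectral} applies to follow-the-regularized-leader with any strictly convex, unitarily invariant regularizer and any common step sizes $\delta(n)>0$. In that case $\Theta=\sum_n\delta(n)W(n)^{-1}$, so $\|\Theta\|\leq\sqrt N\sum_n\delta(n)$.

\section{Rayleigh Channels with Many Users}

Theorem~\ref{thm:uniform} does not say which eigenvalue the uniform orbit selects. In large Rayleigh networks this no longer matters, because all the eigenvalues available to it have the same limit. Let $\ell_1>\dots>\ell_M$ be the eigenvalues of $H_1^\dagger H_1$ when $H_1$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and define
\begin{equation}
\label{eq:muMN}
\mu_{M,N}=\frac{2N}{(N^2-1)\,\ex\ell_1}\ \ex\sum_{j=2}^M\frac{\ell_1\ell_j}{\ell_1-\ell_j}.
\end{equation}

\begin{theorem}
\label{thm:rayleigh}
Fix $M$, $N$ and $P_k=P$, and draw the entries of all $H_k$ independently from $\mathcal{CN}(0,1)$. With probability tending to $1$ as $K\to\infty$, the uniform orbit satisfies (P), and its eigenvalue $\mu$ converges in probability to $\mu_{M,N}$.
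\end{theorem}

The proof is in Appendix~\ref{apx:rayleigh}. Note that the limit $t\to\infty$ is taken first.

For $M=N=2$, the ordered eigenvalues have density $(\ell_1-\ell_2)^2e^{-\ell_1-\ell_2}$. Thus $\ell_2$ is exponential with mean $1/2$, and $g=\ell_1-\ell_2$ is an independent Gamma variable of shape $3$. This gives $\ex\ell_1=7/2$ and $\ex[\ell_1\ell_2/g]=\ex[\ell_2^2]\,\ex[1/g]+\ex\ell_2=3/4$, so
\[
\mu_{2,2}=\tfrac43\cdot\tfrac27\cdot\tfrac34=\tfrac27 .
\]
The limiting exponents of the distance, the divergence and the capacity gap are therefore $9/7$, $11/7$ and $18/7$, whatever the power $P$. By Theorem~\ref{thm:generic}, they drop to $1$, $1$ and $2$ under almost every perturbation of the initial scores.

\section{Conclusions and Future Directions}

For static channels with $K\geq2$ and $2\leq M\leq N$, we located the boundary of the $O(\log(1/\eps))$ law of \cite{MBML12} under the matrix dynamics \eqref{eq:MRD}. Up to a null set of channels, the uniform orbit obeys this law exactly when the equilibrium has full rank. Otherwise it follows a power law whose exponent is read from the rotation operator.

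We have not determined which eigenvalue the uniform orbit selects for finite $K$, nor the size of the constants in (P). Apart from Proposition~\ref{prop:spectral}, our results concern continuous time, and we have not treated fading or $M>N$. Finally, our lower bounds rely on the accumulation of scores, so they say nothing against water-filling or projected gradient methods.

\appendices

\section{Parametrizing Channels by Their Equilibria}
\label{apx:regular}

Let $H$ be a channel with all $H_k\neq0$ and let $Q^*$ be an equilibrium, with $q_k$ the restriction of $Q_k^*$ to $E_k$. Since $G_k^\dagger G_k$ is block diagonal, we can write
\begin{equation}
\label{eq:data}
G_k=\big[\sqrt{\lambda_k}\,U_k,\ B_k\big],\qquad q_k=S_k/\lambda_k,\qquad\lambda_k=\tr S_k/P_k,
\end{equation}
where $U_k\colon E_k\to\C^N$ is an isometry, $B_k$ maps $E_k^\perp$ into $(\ran U_k)^\perp$, and $S_k\succeq0$ acts on $E_k$. The identity $\Pi^{1/2}W^*\Pi^{1/2}=I$ and the definition of $E_k$ give
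\begin{equation}
\label{eq:admissible}
\Pi=I-\sum\nolimits_kU_kS_kU_k^\dagger\succ0,\qquad\Gamma_k=\lambda_kI-B_k^\dagger B_k\succ0 .
\end{equation}
Conversely, take any data $(E,U,S,B)$ with nonzero $S_k\succeq0$ satisfying \eqref{eq:admissible}, and put $H_k=\Pi^{-1/2}G_k$ and $Q_k^*=\diag(q_k,0)$. Then $W(Q^*)=\Pi^{-1}$ and $V_k(Q^*)=G_k^\dagger G_k$, so $Q^*$ is an equilibrium of $H$. In these coordinates, (R1) says that $S_k\succ0$. Condition (R2) says that $X\mapsto\sum_kU_kX_kU_k^\dagger$ is injective on traceless tuples, so it depends on $(E,U)$ only.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:regular}]
Fix $m_k=\dim E_k$ and $r_k=\rank S_k$. The data form a smooth manifold, to whose real dimension user $k$ contributes
\[
2m_k(M-m_k)+(2Nm_k-m_k^2)+(2m_kr_k-r_k^2)+2(N-m_k)(M-m_k)=2NM-(m_k-r_k)^2 .
\]
The map from data to channels is smooth, and the space of channels has dimension $2NMK$. Its image is therefore null unless $m_k=r_k$ for all $k$, which is (R1).

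If (R1) holds and (R2) fails along $X\neq0$, then moving $S_k$ in the direction $\lambda_kX_k$ changes neither $\lambda_k$ nor $\Pi$, and hence leaves $H$ fixed. Such data are critical points, and their image is null by Sard's theorem.

Finally, the map in (R2) takes values in the traceless matrices, since $\tr G_kX_kG_k^\dagger=\lambda_k\tr X_k$. Comparing dimensions gives the rank bound.
\end{IEEEproof}

When $m_k=r_k$ for all $k$, the two dimensions agree, so \emph{null sets of data are mapped to null sets of channels}. For instance, the data with $r_k=M$ and $S_k$ scalar are null, which is the fact used in Proposition~\ref{prop:spectral}.

\section{Convergence Speed of the Matrix Replicator Dynamics}
\label{apx:speed}

Fix a regular channel and put $\Delta=\sum_kG_k(Q_k-Q_k^*)G_k^\dagger$. Indexing blocks by the splitting $E_k\oplus E_k^\perp$, we have
\begin{equation}
\label{eq:white}
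V_k(Q)=G_k^\dagger(I+\Delta)^{-1}G_k,\qquad
\Phi(Q)-\Phi(Q^*)=-\log\det(I+\Delta),\qquad
-\tr\Delta=\sum\nolimits_k\tr\big(\Gamma_k(Q_k)_{22}\big).
\end{equation}
Differentiating $D$ along \eqref{eq:MRD} gives
\begin{equation}
\label{eq:L}
-\dot D=L:=\langle V(Q),Q^*-Q\rangle=-\tr\Delta+\tr\big(\Delta^2(I+\Delta)^{-1}\big).
\end{equation}
The usual Lyapunov argument \cite{MBML12,MM15} now shows that $Q(t)\to Q^*$. Indeed, $L\geq\Phi(Q)-\Phi(Q^*)$ by convexity. Also, $\Phi$ is nonincreasing along orbits, because $Q_k$ is the gradient of the convex function $P_k\log\tr e^{Y_k}$. Thus $\Phi(Q(t))-\Phi(Q^*)\leq D(0)/t$, and convergence follows from compactness and uniqueness.

\subsection{Local Coordinates}

Let $(E,U,\omega_0)$ be the data of the channel, where $\omega=(S,B)$. We keep $(E,U)$ fixed and allow $\omega$ near $\omega_0$, as well as $Y(0)$, to be \emph{complex}. This means that every real-analytic expression is extended holomorphically in the real coordinates of its arguments, and that Euclidean norms are extended to Hermitian norms. The dynamics are defined through \eqref{eq:data} and \eqref{eq:white}. Only real orbits with $\omega=\omega_0$ are needed for Theorem~\ref{thm:dichotomy}.

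We drop the index $k$ where possible. Let
\[
J=J(\xi)=\begin{pmatrix}0&-\xi^\dagger\\ \xi&0\end{pmatrix},
\qquad\text{so that}\qquad
[J,V^*]=\begin{pmatrix}0&\xi^\dagger\Gamma\\ \Gamma\xi&0\end{pmatrix},\qquad[J,Q^*]=X(0,\xi).
\]
Since $\Gamma$ is invertible, the inverse function theorem gives analytic coordinates $(\xi,d)$ for $Y/t$ near $V^*$, defined by
\begin{equation}
\label{eq:chart}
Y=t\,e^{J}(V^*+d)e^{-J},\qquad d=\diag(d_1,d_2).
\end{equation}
We also set $a=(td_1-\log q)^\circ$.

Let $\mathcal D$ be the derivative at $0$ of $a\mapsto Pe^{\log q+a}/\tr e^{\log q+a}$. As the Hessian of $P\log\tr\exp$, it is symmetric and positive definite on traceless Hermitian matrices, and we give the variables $a$ the inner product $\sum_k\tr(a_k\mathcal D_ka_k')$. With respect to this product and \eqref{eq:metric}, represent the quadratic form $\|\sum_kG_kX_k(\mathcal Da,\xi)G_k^\dagger\|^2$ by the block operator
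\[
\begin{pmatrix}\mathcal A&\mathcal B\\ \mathcal B^*&\mathcal C\end{pmatrix}.
\]
These inner products and blocks are always evaluated at $\omega_0$. By (R2) we have $\mathcal A\succeq\alpha I$ for some $\alpha>0$, and by \eqref{eq:rot} we have $\rot=\mathcal C-\mathcal B^*\mathcal A^{-1}\mathcal B$. Finally, put
\[
w=a+\mathcal A^{-1}\mathcal B\xi,\qquad x=|w|+|\xi|,\qquad\vartheta=x+\|d\|+\|\omega-\omega_0\|+1/t .
\]
If all $r_k=1$, then $a=w=0$ and we take $\alpha=1$.

\begin{lemma}
\label{lem:normal}
There is $c>0$ such that, as long as $\vartheta$ is sufficiently small,
\begin{align}
\dot w&=-\mathcal Aw+O(\vartheta x+e^{-ct}),\label{eq:w}\\
t\dot\xi&=-(I+\rot)\xi+O(|w|+\vartheta x+e^{-ct}),\label{eq:xi}\\
t\dot d&=-d+O(x+e^{-ct}).\label{eq:d}
\end{align}
\end{lemma}

\begin{IEEEproof}
Up to a multiple of the identity, $t(V^*+d)$ equals $\diag\big(\log q+a,\,-t\Gamma+O(t\|d\|+1)\big)$. For small $\vartheta$, the Hermitian part of the second block is at most $-ctI$, so its exponential is $O(e^{-ct})$. Conjugating by $e^J$ gives
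\begin{equation}
\label{eq:Q}
Q-Q^*=X(\mathcal Da,\xi)+O(x^2+e^{-ct}),\qquad Q_{22}=\xi q\xi^\dagger+O(x^3+e^{-ct}).
\end{equation}
Let $F_k=G_k^\dagger\big(\sum_jG_jX_j(\mathcal Da,\xi)G_j^\dagger\big)G_k$. By \eqref{eq:white},
\[
e^{-J}V(Q)e^{J}-V^*=-[J,V^*]-F+O(x^2+e^{-ct}).
\]
By \eqref{eq:MRD} and \eqref{eq:chart}, the left-hand side also equals
\[
\tfrac{d}{dt}(td)+[t\Psi,V^*+d],\qquad\Psi=e^{-J}\tfrac{d}{dt}e^{J}=J(\dot\xi)+O(|\xi||\dot\xi|).
\]
The off-diagonal blocks form a linear equation for $t\dot\xi$ whose operator is $\Gamma+O(|\xi|+\|d\|)$. Hence
\[
t\dot\xi=-\xi-\Gamma^{-1}F_{21}+O(\vartheta x+e^{-ct}).
\]
In particular, the diagonal blocks of $t\Psi$ are $O(x^2+e^{-ct})$, so $\frac{d}{dt}(td_i)=-F_{ii}+O(x^2+e^{-ct})$ for $i=1,2$. This proves \eqref{eq:d} and gives $\dot a=-F_{11}^\circ+O(x^2+e^{-ct})$.

At $\omega=\omega_0$, the definition of the two inner products gives, for all $(a',\xi')$,
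\[
\langle X(\mathcal Da',\xi'),F\rangle=\langle a',F_{11}^\circ\rangle+\langle\xi',\Gamma^{-1}F_{21}\rangle .
\]
Thus $F_{11}^\circ=\mathcal Aa+\mathcal B\xi=\mathcal Aw$ and $\Gamma^{-1}F_{21}=\mathcal B^*a+\mathcal C\xi=\mathcal B^*w+\rot\xi$. For other $\omega$, these identities hold up to $O(\|\omega-\omega_0\|x)$. This proves \eqref{eq:xi}, and \eqref{eq:w} follows because $\dot\xi=O(x/t+e^{-ct})$.
\end{IEEEproof}

\begin{lemma}
\label{lem:trap}
There are positive constants $\kappa,\kappa',\rho_0,T_0$ with the following property. Let $T\geq T_0$, $1\leq R\leq\rho_0\sqrt T$, $\|\omega-\omega_0\|\leq\rho_0$ and $\rho(t)=Rt^{-1/2}$. If a real or complex orbit satisfies
\begin{equation}
\label{eq:trap}
|\xi|<\rho,\qquad|w|<\kappa\rho,\qquad\|d\|<\kappa'\rho
\end{equation}
at time $T$, then it exists and satisfies \eqref{eq:trap} for all $t\geq T$.
\end{lemma}

\begin{IEEEproof}
Let $C\geq1$ bound the implied constants in Lemma~\ref{lem:normal}, and take $\kappa=1/(4C)$ and $\kappa'=8C$. On the closure of the region \eqref{eq:trap} we have $x\leq2\rho$. Moreover, $\vartheta$ and $e^{-ct}/\rho$ are uniformly $o(1)$ there as $\rho_0\to0$ and $T_0\to\infty$. If the first, second or third inequality becomes an equality, then, respectively,
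\[
t\tfrac{d}{dt}|\xi|\leq\big({-\tfrac34}+o(1)\big)\rho,\qquad
\tfrac{d}{dt}|w|\leq\big({-\alpha}+o(1)\big)\kappa\rho,\qquad
t\tfrac{d}{dt}\|d\|\leq\big({-\tfrac34}+o(1)\big)\kappa'\rho .
\]
Since $t\dot\rho=-\rho/2$, the quantity in question decreases strictly faster than its bound. Hence there is no first exit time.
\end{IEEEproof}

\begin{lemma}
\label{lem:complex}
For every Hermitian $Y(0)$, the pair $(\omega_0,Y(0))$ has a complex neighborhood on which \eqref{eq:trap} holds for $t\geq T$, with common $R$ and $T$. On this neighborhood, $Q(t)-Q^*$ is holomorphic and bounded uniformly in $t\geq0$.
\end{lemma}

\begin{IEEEproof}
Along the real orbit, $Q\to Q^*$, so $Y/t\to V^*$ and $(\xi,d)\to0$. The upper block of $e^{-J}Qe^J$ is a positive multiple of $e^{td_1}$ and tends to $q\succ0$, so $a\to0$ as well. Hence \eqref{eq:trap} holds at some large $T$ with $R=\rho_0\sqrt T$. Solutions on $[0,T]$ depend holomorphically on parameters and initial data, so \eqref{eq:trap} also holds at $T$ for nearby complex orbits. Now apply Lemma~\ref{lem:trap} and \eqref{eq:Q}.
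\end{IEEEproof}

\subsection{The Two Alternatives}

Now take $\omega=\omega_0$ and an orbit satisfying \eqref{eq:trap}, so that $\vartheta=O(Rt^{-1/2})$. Put $\beta=\frac14\min\{\alpha,c\}$ and $\eta=|w|+e^{-2\beta t}$. For large $t$, \eqref{eq:w} and \eqref{eq:xi} give
\begin{equation}
\label{eq:pair}
\dot\eta\leq-\beta\eta+Ct^{-1/2}|\xi|,\qquad
\big|t\dot\xi+(I+\rot)\xi\big|\leq C\big(\eta+t^{-1/2}|\xi|\big).
\end{equation}
Whenever the ratio $z=\eta/|\xi|$ is at most $1$, we have $|\dot\xi|\leq C|\xi|/t$, and so, for large $t$,
\begin{equation}
\label{eq:z}
\dot z\leq-\tfrac12\beta z+Ct^{-1/2}.
\end{equation}
In both displays, $C$ and the threshold on $t$ depend only on the channel and on $R$.

We will use the following case of Levinson's theorem \cite[Ch.~1]{Ea89}. If $A$ is a real symmetric matrix and $A_1(\tau)$ is continuous with $\int^\infty\|A_1\|<\infty$, then $y'=(A+A_1(\tau))y$ has a fundamental system $e^{\nu_i\tau}(e_i+o(1))$, where $(e_i)$ is an eigenbasis of $A$ with eigenvalues $\nu_i$. Consequently, for each nonzero solution there is an eigenvalue $\nu$ such that $e^{-\nu\tau}y(\tau)$ tends to a nonzero eigenvector for $\nu$.

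\begin{IEEEproof}[Proof of Theorem~\ref{thm:dichotomy}]
By Lemma~\ref{lem:complex}, \eqref{eq:pair} applies. Suppose first that $|\xi|<\eta$ for all large $t$, which is automatic when $Q^*$ has full rank. Then $\dot\eta\leq-\beta\eta/2$ eventually. Hence $x$ decays exponentially, and so do $Q-Q^*$, $L$ and $\Phi(Q)-\Phi(Q^*)$.

Otherwise, $z\leq1$ at arbitrarily large times. By \eqref{eq:z}, the inequality $z\leq1$ then persists, and $z=O(t^{-1/2})$. Thus $\xi\neq0$ and
\[
t\dot\xi=-(I+\rot)\xi+f,\qquad|f|=O(t^{-1/2})|\xi| .
\]
Write $f=A_1\xi$ with $A_1=f\langle\xi,\cdot\rangle/|\xi|^2$, and pass to the time $\tau=\log t$, in which $A_1$ is integrable. Levinson's theorem gives $t^{1+\mu}\xi\to\xi_\infty\neq0$ with $\rot\xi_\infty=\mu\xi_\infty$.

Since $w=o(|\xi|)$, \eqref{eq:Q} shows that $t^{1+\mu}(Q-Q^*)$ tends to $X(-\mathcal D\mathcal A^{-1}\mathcal B\xi_\infty,\xi_\infty)\neq0$. The first argument here is the minimizer in \eqref{eq:rot}, so $\|\Delta\|^2=(\mu+o(1))|\xi|^2$. Also, $-\tr\Delta\sim\frac12|\xi|^2$ by \eqref{eq:white} and \eqref{eq:Q}. Expanding \eqref{eq:white} and \eqref{eq:L}, we get
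\[
\Phi(Q)-\Phi(Q^*)\sim\tfrac12(1+\mu)|\xi|^2,\qquad L\sim\big(\tfrac12+\mu\big)|\xi|^2 .
\]

It remains to treat $D$ in both cases. The matrix $e^{-J}(\log Q)e^J$ is block diagonal, with upper block tending to $\log q$ and lower block $O(t)$. The diagonal blocks of $e^{-J}Q^*e^J$ are $q+o(1)$ and $O(|\xi|^2)$. Hence $D=o(1)+O(t|\xi|^2)\to0$, and $D(t)=\int_t^\infty L$. This gives (E) in the first case and (P), with $c_2=\frac12|\xi_\infty|^2$, in the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:generic}]
Let $\nu=1+\mu_{\min}$. By the preceding proof, the limit $\zeta(Y(0))=\lim t^\nu\xi(t)$ exists for every Hermitian $Y(0)$. It is nonzero exactly when (P) holds with $\mu=\mu_{\min}$. We show that $\zeta$ is real-analytic and not identically zero, so that its zero set is null.

With $C$ as in \eqref{eq:pair}, put $\varphi=|\xi|+2C\eta/(\beta t)$. For large $t$, \eqref{eq:pair} gives $\dot\varphi\leq(-\nu/t+O(t^{-3/2}))\varphi$. Hence, once $T$ is large in terms of $R$,
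\begin{equation}
\label{eq:sharp}
t^\nu\varphi(t)\leq2T^\nu\varphi(T)\qquad\text{for all }t\geq T .
\end{equation}
This holds for complex $Y(0)$ too. By Lemma~\ref{lem:complex}, the holomorphic functions $Y(0)\mapsto t^\nu\xi(t)$ are therefore uniformly bounded on a complex neighborhood of each real point. By Montel's theorem, a subsequence converges to a holomorphic function, which equals $\zeta$ at real points. So $\zeta$ is analytic.

Next, let $\hat\xi$ be a unit eigenvector for $\mu_{\min}$ and let $T$ be large. Define $Y(T)$ through \eqref{eq:chart} by
\[
\xi=\tfrac12T^{-1/2}\hat\xi,\qquad d_1=T^{-1}\big(\log q-\mathcal A^{-1}\mathcal B\xi\big),\qquad d_2=0,
\]
and solve \eqref{eq:MRD} backwards to obtain $Y(0)$. Then $w(T)=0$ and \eqref{eq:trap} holds with $R=1$, so the constants below do not depend on $T$. Put $m=T^\nu|\xi(T)|$. Since $z(T)\leq T^{-1/2}$, \eqref{eq:z} gives $z\leq Ct^{-1/2}$ and \eqref{eq:sharp} gives $t^\nu|\xi|\leq4m$ for $t\geq T$. By \eqref{eq:pair},
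\[
\Big|\tfrac{d}{dt}\big(t^\nu\langle\hat\xi,\xi\rangle\big)\Big|\leq Cm\,t^{-3/2},
\]
so $\langle\hat\xi,\zeta\rangle\geq m(1-2CT^{-1/2})>0$ for large $T$.

Finally, the pairs $(b,\xi)$ form a space of dimension $\sum_k(2r_kM-r_k^2-1)\geq2K(M-1)$, and $\sum_kG_kX_k(b,\xi)G_k^\dagger$ is traceless. If $2K(M-1)\geq N^2$, this sum vanishes for a nonzero pair, which has $\xi\neq0$ by (R2). Thus $Q^*$ has low rank and $\mu_{\min}=0$.
\end{IEEEproof}

\section{The Uniform Orbit}
\label{apx:uniform}

We need the following propagation-of-smallness inequality \cite{Ve99,AEWZ14}. Let $\mathcal F$ be a subset of positive measure of a ball $\mathbb B\subset\mathbb R^n$. Then there are $C,\theta>0$ such that
\begin{equation}
\label{eq:small}
\sup_{\mathbb B}|f|\leq C\big(\sup_{\mathcal F}|f|\big)^\theta
\end{equation}
for every $f$ that is holomorphic and bounded by $1$ on the concentric complex ball of four times the radius.

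\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}]
The full-rank case follows from Proposition~\ref{prop:regular} and Theorem~\ref{thm:dichotomy}. So fix ranks $r_k$, not all equal to $M$, and fix $(E,U)$ satisfying (R2). After discarding a null set of $(E,U)$, we may assume:
\begin{itemize}
\item[(G1)] if $i\neq j$ and $r_j<M$, then $\ran U_i$ is neither contained in $\ran U_j$ nor orthogonal to it;
\item[(G2)] if all $r_k=1$, then $\ran U_1$ is not invariant under $\sum_kP_kU_kU_k^\dagger$.
\end{itemize}
Condition (G1) is generic because $0<r_j<N$. For (G2), the matrix $\sum_{k\geq2}P_kU_kU_k^\dagger$ is generically not scalar, since $K,N\geq2$, and almost no line is then invariant under it.

Let $\Omega$ be the open set of $\omega=(S,B)$ satisfying $S_k\succ0$ and \eqref{eq:admissible}. It is connected, because $B$ can be scaled to $0$ and the admissible $S$ form a convex set. We claim that the set of $\omega\in\Omega$ whose uniform orbit satisfies (E) is null. Condition (E) defines a Borel set of data, so the theorem will then follow from Fubini's theorem, Appendix~\ref{apx:regular} and Theorem~\ref{thm:dichotomy}. Suppose that the claim is false.

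\emph{Step 1: exponential convergence spreads to all of $\Omega$.}
Call a point of $\Omega$ \emph{fast} if a bound $\|Q(t)-Q^*\|\leq Ce^{-ct}$ holds for all $t\geq0$, uniformly on some real neighborhood of it. For some integer $n$, the set
\[
\mathcal F_n=\{\omega\in\Omega:\|Q(t)-Q^*\|\leq ne^{-t/n}\text{ for all }t\geq0\}
\]
has positive measure. Let $\omega_0$ be one of its density points. By Lemma~\ref{lem:complex}, we can apply \eqref{eq:small} to the entries of $Q(t)-Q^*$ on a ball around $\omega_0$, with constants independent of $t$. Hence $\omega_0$ is fast.

The set of fast points is open. It is also closed in $\Omega$: every ball around a limit of fast points contains an open set with a uniform exponential bound, and the same argument applies. Thus every point of $\Omega$ is fast.

\emph{Step 2: a commutation relation.}
By Step 1, the Hermitian matrix
\[
Z(\omega)=\int_0^\infty\big((I+\Delta(t))^{-1}-I\big)\,dt
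\]
is well defined and continuous on $\Omega$, and $Y_k(t)=tV_k^*+G_k^\dagger ZG_k+o(1)$. Since $Y_k$ commutes with $Q_k$, we have $[Y_k,Q_k^*]=[Y_k,Q_k^*-Q_k]\to0$. Since $V_k^*$ commutes with $Q_k^*$, it follows that $[G_k^\dagger ZG_k,Q_k^*]=0$. The lower left block of this identity gives $B_k^\dagger Z(S,B)U_k=0$.

Replace $B$ by $sB$, divide by $s$ and let $s\to0$. This gives $B_k^\dagger Z(S,0)U_k=0$ for all admissible $B$. If $r_j<M$, the range of $B_j$ can contain any direction orthogonal to $\ran U_j$. Therefore
\begin{equation}
\label{eq:commute}
Z(S,0)\text{ commutes with }U_jU_j^\dagger\quad\text{for all admissible $S$ and all $j$ with }r_j<M .
\end{equation}

\emph{Step 3: the structure of $Z(S,0)$.}
Let $B=0$. Then $\Gamma_k=\lambda_kI$, the matrices $Y_k$ and $Q_k$ are block diagonal, $(Y_k)_{22}=0$, and $\Delta=\sum_k\lambda_kU_k((Q_k)_{11}-q_k)U_k^\dagger$. Since $(Q_k)_{11}\to q_k$, we have
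\begin{equation}
\label{eq:top}
\lambda_k(U_k^\dagger ZU_k)^\circ=(\log q_k)^\circ .
\end{equation}
Put $\chi_k=\lambda_k\int_0^\infty\tr(Q_k)_{22}\,dt\geq0$ and $Z_+=\int_0^\infty\Delta^2(I+\Delta)^{-1}dt\succeq0$. Let $\mathcal T$ be the space of all sums $\sum_kU_kX_kU_k^\dagger$ with traceless Hermitian $X_k$. Since $Z=Z_+-\int_0^\infty\Delta\,dt$,
\begin{equation}
\label{eq:decomp}
Z-\sum\nolimits_k\frac{\chi_k}{r_k}U_kU_k^\dagger-Z_+\in\mathcal T .
\end{equation}
By \eqref{eq:white} and \eqref{eq:L},
\[
\sum\nolimits_k\chi_k+\tr Z_+=\int_0^\infty L\,dt\leq D(0)\leq h,\qquad h:=\log M\sum\nolimits_kP_k .
\]
Hence $Z(S,0)$ is within distance $h$ of $\mathcal T$, whatever $S$ is. We now take $S_k=sq_k$, with fixed $q_k\succ0$ of trace $P_k$ and $s\to0$, so that $\lambda_k=s$.

\emph{Step 4: contradiction when some rank is at least $2$.}
There are $i\neq j$ with $r_i\geq2$ and $r_j<M$. To see this, take a user of rank at least $2$. Either another user has rank below $M$, or all the others have rank $M\geq2$ and the chosen user has rank below $M$.

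Some $Z_0=U_iXU_i^\dagger$ with $X$ traceless Hermitian does not commute with $U_jU_j^\dagger$. Otherwise, since such $X$ generate the full matrix algebra on $E_i$, the projection $U_jU_j^\dagger$ would act on $\ran U_i$ as $0$ or as the identity, contrary to (G1).

Choose $q_k$ proportional to $\exp(U_k^\dagger Z_0U_k)$ for every $k$. Then \eqref{eq:top} says that $sZ-Z_0$ is orthogonal to $\mathcal T$. As $Z_0\in\mathcal T$, we get $\|sZ-Z_0\|=\operatorname{dist}(sZ,\mathcal T)\leq sh$. Letting $s\to0$ in \eqref{eq:commute} shows that $Z_0$ commutes with $U_jU_j^\dagger$, a contradiction.

\emph{Step 5: contradiction when all ranks equal $1$.}
Now $\mathcal T=\{0\}$ and $\|\Delta\|\leq s\sum_k\tr(Q_k)_{22}$. Thus $\|\Delta\|=O(s)$ uniformly in $t$ and $\int_0^\infty\|\Delta\|\,dt\leq h$, which gives $Z_+=O(s)$. The scalar $y=(Y_k)_{11}$ starts at $0$ and satisfies $\dot y=s(1+O(s))$, so
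\[
\chi_k=(1+O(s))\,P_k\int_0^\infty\frac{M-1}{e^y+M-1}\,dy=(1+O(s))\,P_k\log M .
\]
By \eqref{eq:decomp}, $Z\to\log M\sum_kP_kU_kU_k^\dagger$. By \eqref{eq:commute}, this limit commutes with $U_1U_1^\dagger$, contrary to (G2).
\end{IEEEproof}

\section{The Many-User Limit}
\label{apx:rayleigh}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rayleigh}]
Write $\ell_{kj}$ for the eigenvalues of $H_k^\dagger H_k$, and $O_P$, $o_P$ for orders in probability as $K\to\infty$.

\emph{Step 1: $\Pi$ is nearly scalar.}
Let $Q_k^0$ put power $P$ on the top eigenvector of $H_k^\dagger H_k$, and let $\gamma=KP\,\ex\ell_1/N$. The matrices $H_kQ_k^0H_k^\dagger$ are i.i.d. with mean $(\gamma/K)I$ and finite variance. Hence $W^0:=W(Q^0)=\gamma(I+\Xi_0)$ with $\|\Xi_0\|=O_P(K^{-1/2})$.

The equilibrium conditions give $\tr\Pi(W^*-W^0)\geq0$, and the choice of $Q^0$ gives $\tr(W^*-W^0)\leq0$. So $\Xi=\gamma\Pi-I$ satisfies $\tr\Xi(W^*-W^0)\geq0$. Substituting $W^*=\gamma(I+\Xi)^{-1}$ yields
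\[
\frac{\|\Xi\|^2}{1+\|\Xi\|}\leq\tr\big(\Xi^2(I+\Xi)^{-1}\big)\leq\|\Xi\|\,\|\Xi_0\|,
\]
and therefore $\|\Xi\|=O_P(K^{-1/2})$.

\emph{Step 2: all ranks equal $1$.}
The eigenvalue density is proportional to $\prod_{i<j}(\ell_i-\ell_j)^2\prod_i\ell_i^{N-M}e^{-\ell_i}$. It follows that $\Pr(\ell_1-\ell_2<s\ell_1)=O(s^3)$ and $\ex[\ell_1^2/(\ell_1-\ell_2)]<\infty$. By a union bound, with probability tending to $1$ we have $\ell_{k1}-\ell_{k2}\geq K^{-2/5}\ell_{k1}$ for all $k$. Since $\gamma G_kG_k^\dagger=(I+\Xi)^{1/2}H_kH_k^\dagger(I+\Xi)^{1/2}$, we obtain
\begin{equation}
\label{eq:pert}
\tau:=\max_k\frac{\|\gamma G_kG_k^\dagger-H_kH_k^\dagger\|}{\ell_{k1}-\ell_{k2}}=O_P(K^{-1/10}).
\end{equation}
Hence, with probability tending to $1$, every $\lambda_k$ is simple and every $r_k=1$. Almost surely on this event, the uniform orbit satisfies (P) by Theorem~\ref{thm:uniform}.

\emph{Step 3: the selected eigenvalue is positive.}
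With all ranks equal to $1$, we have $\rot=\mathcal L^*\mathcal L$, where $\mathcal L\xi=\sum_kG_kX_k(0,\xi)G_k^\dagger$ takes values in the traceless Hermitian matrices. If $\mathcal L\xi'=0$, then $\langle V(Q),X(0,\xi')\rangle=0$ for every $Q$. Since $Y(0)=0$, \eqref{eq:chart} gives
\[
0=\langle Y(t)/t,X(0,\xi')\rangle=\langle\xi(t),\xi'\rangle+o(|\xi(t)|).
\]
So $\xi_\infty$ is orthogonal to $\ker\rot$. Thus $\mu>0$, and $\mu$ is an eigenvalue of $\mathcal L\mathcal L^*$ on the traceless Hermitian $N\times N$ matrices.

\emph{Step 4: the limit of $\mathcal L\mathcal L^*$.}
From \eqref{eq:metric} and \eqref{eq:data}, $(\mathcal L^*X)_k=\sqrt{\lambda_k}\,\Gamma_k^{-1}B_k^\dagger XU_k$. Hence
\[
|\mathcal L^*X|^2=\frac{2P}{\gamma}\sum_kf(\gamma G_kG_k^\dagger;X),\qquad
f(\Sigma;X)=\sum_{j\geq2}\frac{\sigma_1\sigma_j}{\sigma_1-\sigma_j}|e_j^\dagger Xe_1|^2,
\]
where $\sigma_1>\sigma_2\geq\cdots$ and $e_j$ are the eigenvalues and orthonormal eigenvectors of $\Sigma$. Equivalently, $f=\sigma_1e_1^\dagger X\Sigma(\sigma_1I-\Sigma)^+Xe_1$, where $+$ denotes the pseudoinverse.

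For small $\tau$, a perturbation of $\Sigma$ of norm at most $\tau(\sigma_1-\sigma_2)$ changes $\sigma_1$ by $O(\tau\sigma_1)$, the projection $e_1e_1^\dagger$ by $O(\tau)$, and the pseudoinverse by $O(\tau/(\sigma_1-\sigma_2))$. It therefore changes $f$ by $O(\tau\sigma_1^2/(\sigma_1-\sigma_2))\|X\|^2$. By \eqref{eq:pert} and the law of large numbers, uniformly over traceless $X$ of unit norm,
\[
|\mathcal L^*X|^2=\frac{2N}{\ex\ell_1}\,\ex f(H_1H_1^\dagger;X)+o_P(1).
\]
The eigenvectors of $H_1H_1^\dagger$ may be taken Haar distributed and independent of the eigenvalues. For traceless $X$ of unit norm, $\ex|e_1^\dagger Xe_1|^2=1/(N(N+1))$. Since $\sum_{i,j}|e_i^\dagger Xe_j|^2=1$, it follows that $\ex|e_j^\dagger Xe_1|^2=1/(N^2-1)$ for $j\geq2$. Comparing with \eqref{eq:muMN}, we conclude that $\mathcal L\mathcal L^*\to\mu_{M,N}I$ in probability, and Step 3 completes the proof.
\end{IEEEproof}

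\end{document}
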